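# Robust Distributed Estimation with Strongly Dependent Scalar Sensors: Additive Models and a Zero–One Law for Memoryless Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best quantizer for estimating a parameter depends on that parameter. The robust maximum likelihood scheme of Shen, Varshney and Zhu therefore alternates among fixed groups of memoryless quantizers. We study how much Fisher information any such scheme can retain under strong dependence. The observations are scalar, concentrate within $O(\sigma)$ of an analytic monotone curve, and satisfy stated regularity conditions as $\sigma\to0$.

One-bit quantizers tuned to the true parameter retain a constant fraction of the information. Untuned ones can do so when the model is additive, meaning that the parameter is locally determined by sums of functions of individual noiseless readings. For two sensors, and for any fixed number of sensors with separate marginal parameters, every non-additive model obeys a zero–one law. With at most $r\log_2(1/\sigma)$ bits per joint sample, the best worst-case efficiency tends to zero if $r<1$, however many groups are used, and to one if $r>1$. Under an average bit constraint it tends to $\min(r,1)$. The law applies to the Gamma–Clayton model of Shen et al. with unequal shapes. In non-additive Gaussian calibration models of these two types with bounded input, finely quantizing a subset of the samples is asymptotically optimal even at a fixed budget.

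*Keywords:* Distributed estimation; Fisher information matrix; robust quantizer design; copulas; web curvature

## 1 Introduction

Sensor networks usually quantize their measurements before fusion. When a deterministic parameter is estimated, the most informative quantizer depends on its unknown value. One remedy is to adapt the quantizers to earlier data [6,22]. Another is to fix them in advance and optimize the worst case [3]. For independent observations, the two approaches were compared in [12]. Recent work shows that fixed one-bit quantizers attain the adaptive minimax order for mean estimation [15,16].

Less is known for dependent sensors. Shen, Varshney and Zhu [21] proposed maximum likelihood estimation (MLE) with several fixed groups of quantizers. They showed that its asymptotic covariance is the inverse of the averaged Fisher information matrices. In their simulations at moderate dependence, one-bit groups also compared favorably with fine quantization of a subset of the samples. A counting bound on the number of estimable parameters was given in [25], and a Gaussian example in [24] suggests that correlation favors longer words. Encoders that act on long blocks, which we do not consider, were studied in [8,9,19]. These results leave open whether the best fixed groups can compete with quantizers designed at the true parameter.

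We answer this question for strongly dependent scalar sensors, under conditions (C1)–(C3) below. Tuned quantizers always achieve constant efficiency with one bit per sensor. For two sensors, or for sensors with separate parameters, robust designs face exactly two possibilities. If the model is additive, one bit per sensor still suffices. Otherwise any constant efficiency requires $(1-o(1))\log_2(1/\sigma)$ bits in some group. To first order this is the cost of reporting a reading down to the noise level, and it already buys full efficiency. Thus a two-sensor model with two or more parameters has no robust design of bounded word length and constant efficiency.

The constructions adapt known ideas: periodic quantization [2], the use of group structure by Körner and Marton [14], and binning [23]. The dichotomy is analogous to that of Han and Kobayashi [10] for function computation. Our main contribution is the converse, which covers arbitrary measurable quantizers and any number of groups.

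The obstruction is the Blaschke curvature of a three-web. This curvature also governs the Elekes–Rónyai problem [5,20] and Christ's trilinear smoothing inequality [4]. We use the established device of squaring and applying an oscillatory $L^2$ estimate [11]; see [7,17] for related uses. An estimate for one pair of quantization cells does not locate the bit threshold. The new ingredient, Lemma 2, treats all cells together and remains effective up to $\sigma^{-1+\varepsilon}$ cells.

Section 2 formulates the problem. Section 3 states and proves the results. Section 4 treats examples, and Section 5 concludes.

## 2 Problem formulation

A fixed number $L\ge2$ of sensors observe independent copies of $Y=(Y_1,\dots,Y_L)$, with sensor $i$ seeing the scalar $Y_i$. The joint probability density function (pdf) is $p_\sigma(y|\theta)$. The parameter lies in a compact box $\Theta\subset\mathbb R^k$ with nonempty interior, and $0<\sigma\le1/2$ is known. Put $\ell=\log_2(1/\sigma)$.

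The sample lies near a curve $x\mapsto g(x,\theta)\in\mathbb R^L$, where $g_1(x,\theta)=x$ ranges over an open interval $\mathcal X$. Write
$$X=Y_1\in\mathcal X,\qquad Y=g(X,\theta)+\sigma Z,\qquad Z_1=0 .$$
Let $q_{\sigma,\theta}(x,z)$ be the pdf of $(X,Z)$ on $\mathcal X\times\mathbb R^{L-1}$. Let $S=S_{\sigma,\theta}(x,z)$ be the normalized score $\sigma\nabla_\theta\log p_\sigma(y|\theta)$, evaluated at $y=g(x,\theta)+\sigma z$. We write $\partial_v=v^\top\nabla_\theta$ and assume the following throughout.

**(C1)** The map $g$ is real analytic near $\mathcal X\times\Theta$, and $\partial_xg_i>0$. For $\theta\in\Theta$ and $v\ne0$, the function $\partial_vg(\cdot,\theta)$ is not identically zero.

**(C2)** The pdf $p_\sigma$ is $C^1$ in $\theta$, its positivity set does not depend on $\theta$, and $\sup_{\sigma,\theta}E|S|^4<\infty$.

**(C3)** There are positive pdfs $q_\theta(x,z)$, $C^1$ in $z$, such that $\sigma_n\to0$ and $\theta_n\to\theta$ imply, pointwise,
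$$q_{\sigma_n,\theta_n}\to q_\theta,\qquad S_{\sigma_n,\theta_n}\to S_\theta:=-\sum_{i\ge2}\nabla_\theta g_i\,\partial_{z_i}\log q_\theta .$$

Thus every parameter direction moves the curve, and the scatter about the curve has a limiting shape. Our converse concerns two classes of models.

- *Class I:* $L=2$, with any parametrization.
- *Class II (separate parameters):* $\theta=(\theta_1,\dots,\theta_L)$ with $\theta_i\in\mathbb R^{k_i}$, $k_i\ge0$. The curve is $s\mapsto(h_1(s,\theta_1),\dots,h_L(s,\theta_L))$ on a fixed open interval, with $h_i$ analytic and $\partial_sh_i>0$. If $k_1>0$, we require (C1)–(C3) also with sensors 1 and 2 interchanged.

In a copula model, $h_i$ is the marginal quantile function.

A *group* $Q$ consists of measurable maps $Q_i:\mathbb R\to\{1,\dots,M_i\}$, $i=1,\dots,L$. Its output is $U=(Q_i(Y_i))_i$. Its *word length* is $\log_2M(Q)$, where $M(Q)=\prod_iM_i$. A silent group has $M(Q)=1$. A *design* $D$ applies finitely many groups $Q^{(j)}$ to fractions $\omega_j$ of the samples. Its Fisher information per sample is
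$$\mathcal I(\theta;D)=\sum_j\omega_j\mathcal I(\theta;Q^{(j)}).$$
Under the regularity conditions of [21, Theorem 1], the inverse of this matrix is the asymptotic covariance of the MLE. Let $\mathcal I(\theta)$ be the information of an unquantized sample, and define
$$\operatorname{eff}(\theta;D)=\min_{v\ne0}\frac{v^\top\mathcal I(\theta;D)v}{v^\top\mathcal I(\theta)v}\in[0,1].$$

**Lemma 1.**

*(i) With $\hat S=E[S|U]$, we have $\sigma^2\mathcal I(\theta;Q)=E[\hat S\hat S^\top]$.*

*(ii) Along the sequences in (C3), the functions $q$, $Sq$ and $SS^\top q$ converge in $L^1$.*

*(iii) For small $\sigma$, the eigenvalues of $\sigma^2\mathcal I(\theta)$ lie between two positive constants, uniformly on $\Theta$.*

***Proof:*** Scheffé's lemma gives $L^1$ convergence of the densities, both in (C3) and as $\theta$ varies with $\sigma$ fixed. The fourth-moment bound and Vitali's theorem extend this to the products with $S$ and $SS^\top$. This proves (ii). It also makes $\nabla_\theta p_\sigma$ continuous in $L^1$, so cell probabilities can be differentiated under the integral, which gives (i).

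If $v^\top S_\theta=0$ almost everywhere with $v\neq0$, then by (C1) almost every $q_\theta(x,\cdot)$ is constant along a nonzero direction. This contradicts integrability. Hence the limit of $\sigma^2\mathcal I$ is positive definite, and compactness gives (iii). $\Box$

The robust design problem is to determine
$$\mathcal E_\sigma(B)=\sup_D\inf_{\theta\in\Theta}\operatorname{eff}(\theta;D),$$
where every group of $D$ has word length at most $B$. We write $\bar{\mathcal E}_\sigma(B)$ for the same quantity under the average constraint $\sum_j\omega_j\log_2M(Q^{(j)})\le B$. Designs may depend on $\sigma$ and on the family of pdfs, and the number of groups is unrestricted.

## 3 Limits of robust estimation with quantized data

Call the model *additive* if, for every $\theta^0\in\Theta$ and $v\ne0$, there are a point $x^0\in\mathcal X$ and smooth functions $c_1,\dots,c_L,b$ with
$$\sum_{i=1}^Lc_i(g_i(x,\theta))=b(\theta)\quad\text{near }(x^0,\theta^0),\qquad\partial_vb(\theta^0)\ne0.\tag{1}$$
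We first show what can be achieved.

**Theorem 1.** *Assume (C1)–(C3). There are $c>0$ and $J<\infty$ such that the following hold for all small $\sigma$.*

*(a) For each $\theta$, some design with at most $J$ groups of one-bit quantizers has $\operatorname{eff}(\theta;D)\ge c$.*

*(b) If the model is additive, one such design serves all $\theta\in\Theta$.*

*(c) Fix $r_1,\dots,r_L>0$ with $\sum_ir_i>1$. A single group with $\log_2M_i\le r_i\ell$, depending only on $\sigma$ and the $r_i$, satisfies $\inf_\theta\operatorname{eff}(\theta;Q)\to1$ as $\sigma\to0$.*

***Proof:*** We prove (a) and (b) together. Fix $\theta^0$ and a unit vector $v^0$. We choose a compact interval $I\subset\mathcal X$ and smooth functions $c_i$ with two properties. First,
$$d(x):=\sum_{i\ge2}c_i'(g_i(x,\theta^0))\,\partial_{v^0}g_i(x,\theta^0)$$
has no zero on $I$. Second, $\sum_ic_i(g_i(x,\theta))$ is constant in $x\in I$ for the parameter $\theta$ under consideration.

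For (b), relation (1) provides one choice for all $\theta$ near $\theta^0$. For (a), use (C1) to select $i\ge2$ and $I$ with $\partial_{v^0}g_i\ne0$ on $I$. Take $c_i(y)=y$, $c_1=-g_i(\cdot,\theta)$, and the other functions zero.

Fix $\tau>0$ and an integer $m\ge2$. Use with equal weights the $m^L$ groups
$$U_i=\operatorname{sgn}\cos\big(\tau c_i(Y_i)/\sigma+\alpha_i\big),\qquad\alpha\in\tfrac{2\pi}{m}\{1,\dots,m\}^L,$$
except that $U_1=1$ when $X\notin I$. Riemann sums for the first Fourier coefficient of the square wave give, uniformly in $Y$,
$$H:=m^{-L}\sum_\alpha e^{-\mathrm i\sum_i\alpha_i}\prod_iU_i=(2/\pi)^L\,1_I(X)\,e^{\mathrm i\tau\sum_ic_i(Y_i)/\sigma}+O(1/m).$$
Lemma 1(i) and the Cauchy–Schwarz inequality give $\sigma^2v^\top\mathcal I(\theta;D)v\ge|E[Hv^\top S]|^2$.

Let $(\sigma,\theta,v)\to(0,\theta^0,v^0)$. Apart from a constant, the phase in $H$ converges to $\tau\sum_{i\ge2}c_i'(g_i)z_i$. Lemma 1(ii) and integration by parts in $z$ yield
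$$\liminf|E[Hv^\top S]|\ge\Big(\frac2\pi\Big)^L\tau\,\Big|\int_I\!\int d(x)\,e^{\mathrm i\tau\sum_{i\ge2}c_i'(g_i)z_i}\,q_{\theta^0}\,dz\,dx\Big|-O(1/m).$$
This is positive if we take $\tau$ small and then $m$ large. Hence $\sigma^2v^\top\mathcal I(\theta;D)v$ is bounded below near $(0,\theta^0,v^0)$. Cover the product of $\Theta$ and the unit sphere by finitely many such neighborhoods, and mix their designs equally. Lemma 1(iii) gives (a) and (b).

For (c), put $r=\sum_ir_i$, $m=\lceil\ell\rceil$, $\delta_0=1$ and $\delta_i=\sigma^{(r_1+\dots+r_i)/r}$. Sensor $i$ sends
$$\lfloor Y_i/\delta_i\rfloor\bmod\lceil m\delta_{i-1}/\delta_i\rceil\qquad\text{and}\qquad\lfloor mY_i/\sigma\rfloor\bmod m^2 .$$
Then $M_i\le2m^3\sigma^{-r_i/r}\le\sigma^{-r_i}$ for small $\sigma$.

Suppose two points $(x,z)$ and $(\tilde x,\tilde z)$ in a fixed compact set produce the same message. If $x-\tilde x=O(\delta_{i-1})$, then $y_i-\tilde y_i=O(\delta_{i-1})$. For large $m$, the first residue forces $|y_i-\tilde y_i|\le\delta_i$, and so $x-\tilde x=O(\delta_i)$. By induction, $y-\tilde y=O(\sigma)$. The second residue then gives $y-\tilde y=O(\sigma/m)$. Hence the two points are $O(1/m)$ apart, uniformly in $\theta$.

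Along any sequence in (C3), every continuous compactly supported function of $(X,Z)$ is therefore within $o(1)$, in mean square, of a function of $U$. Such functions are dense in $L^2(q_\theta)$, so Lemma 1(ii) gives $E|S-\hat S|^2\to0$. This quantity is the trace of $\sigma^2(\mathcal I(\theta)-\mathcal I(\theta;Q))$. Compactness and Lemma 1(iii) give (c). $\Box$

Can a non-additive model be served by words much shorter than those in (c), if enough groups are used? In Classes I and II it cannot. For a function $G(x,t)$ with $G_x>0$, define
$$\xi=G_t/G_x,\qquad K[G]=\xi\,\xi_{xt}-\xi_x\xi_t .$$
Where $\xi\ne0$, we have $K[G]=\xi^2\partial_x\partial_t\log|\xi|$. Up to a nonzero factor, this is the Blaschke curvature of the level curves of $x$, $t$ and $G$.

**Theorem 2.** *Assume (C1)–(C3), and let the model be in Class I or II. If it is not additive, then for fixed $r>0$,*
$$\lim_{\sigma\to0}\mathcal E_\sigma(r\ell)=\begin{cases}0,&r<1,\\1,&r>1,\end{cases}\qquad\qquad\lim_{\sigma\to0}\bar{\mathcal E}_\sigma(r\ell)=\min(r,1).\tag{2}$$
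*A Class I model is additive exactly when $k=1$ and $K[g_2]\equiv0$. A Class II model is additive exactly when some sensor has no unknown parameter, and every sensor with $k_i>0$ has $k_i=1$ and $K[h_i]\equiv0$.*

The proof rests on the next inequality. A finite family $(f_u)$ of real measurable functions is called a *subpartition* if $\sum_u|f_u|\le1$.

**Lemma 2.** *Let $G$ be smooth, with $G_x>0$, near a compact rectangle $\mathcal R$. Let $\psi$ be a real Schwartz function with $\int\psi=0$, and let $\varepsilon>0$. There are $C_0=C_0(G,\mathcal R)\ge1$ and $C=C(G,\mathcal R,\psi,\varepsilon)$ with the following property.*

*Let $0<\rho,\sigma\le1/2$. Let $I\times T\subset\mathcal R$ be a rectangle with sides at most $\rho^{C_0}$ that contains a point $(x^0,t^0)$ where $|G_t|\ge\rho$ and $|K[G]|\ge\rho$. Let $(f_u)$ and $(\tilde f_w)$ be subpartitions with $M$ index pairs $(u,w)$ in total, and put*
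$$\Gamma_{uw}(t)=\int_I\!\int f_u(x)\,\tilde f_w(G(x,t)+\sigma z)\,\psi(z)\,dz\,dx .$$
*Then*
$$\sum_{u,w}\int_T|\Gamma_{uw}(t)|\,dt\le\rho^{-C}\sigma^{-\varepsilon}(M\sigma)^{1/4}.\tag{3}$$

***Proof:*** Write $a\lesssim b$ for $a\le\rho^{-C}b$. Apply a smooth partition of unity to the Schwartz primitive of $\psi$. This expresses $\psi$ as a sum, with summable coefficients, of translates of mean-zero functions that are supported in $[-1,1]$ and bounded by one. Translations can be absorbed in $\tilde f_w$, so we assume that $\psi$ is such a function.

The left side of (3) is at most 2. We may therefore assume $M\sigma\le1$ and $\sigma\le\rho^{C_0}$. We may also assume that the $f_u$ vanish off $I$, and that the $\tilde f_w$ vanish off a bounded interval about $y^0=G(x^0,t^0)$.

*Step 1: an $L^2$ bound.* Put
$$F(x,\tilde x)=\sum_uf_u(x)f_u(\tilde x),\qquad\tilde F(y,\tilde y)=\sum_w\tilde f_w(y)\tilde f_w(\tilde y).$$
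Let $N(\delta)$ and $\tilde N(\delta)$ be their $L^2$ norms on the band where the two arguments differ by at most $\delta$. We claim that, for a constant $A=A(G,\mathcal R)\ge2$,
$$\sum_{u,w}\int_T\Gamma_{uw}^2\,dt\lesssim\sum_{\delta=2^j\sigma\le1,\ j\ge0}(\sigma/\delta)^{1/2}N(A\delta)\tilde N(A\delta).\tag{4}$$

Take a smooth cutoff $\chi\ge1_T$ at scale $\rho^{C_0}$. The left side of (4) is at most
$$\iiint\chi(t)F(x,\tilde x)\,H\big(G(x,t),G(\tilde x,t)\big)\,dx\,d\tilde x\,dt,$$
where
$$H(y,\tilde y)=\iint\tilde F(y+\sigma z,\tilde y+\sigma\tilde z)\psi(z)\psi(\tilde z)\,dz\,d\tilde z .$$
By Cauchy–Schwarz for each $t$, the region $|x-\tilde x|\le\sigma$ contributes $O(N(\sigma)\tilde N(A\sigma))$.

Consider a region $\delta<|x-\tilde x|\le2\delta$ with $\sigma\le\delta\le|I|$. Only values of $\tilde F$ in the band of width $A\delta$ enter, so we truncate $\tilde F$ to that band. Substitute $\tilde x=x+\delta s$, and replace $t$ by $y=G(x,t)$, with inverse $t(x,y)$. Then $G(\tilde x,t)=y+\delta\phi$, where
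$$\phi(x,s,y)=s\int_0^1G_x\big(x+\tau\delta s,\,t(x,y)\big)\,d\tau .$$
The contribution of the region becomes
$$\delta\iint_{1<|s|\le2}F(x,x+\delta s)\,(\mathcal TH_\delta)(x,s)\,dx\,ds.\tag{5}$$
Here $H_\delta(y,r)=H(y,y+\delta r)$ and
$$(\mathcal Th)(x,s)=\int a(x,s,y)\,h\big(y,\phi(x,s,y)\big)\,dy .$$
The amplitude $a$ is $\chi/|G_t|$ times smooth cutoffs in $x$ and $s$. It is supported where $1/2\le|s|\le3$ and $|x-x^0|+|y-y^0|=O(\rho^{C_0})$. Its derivatives of any fixed order are $\lesssim1$.

Suppose that the Fourier transform $\hat h(y,\mu)$ in the second variable is supported in $\lambda\le|\mu|\le2\lambda$, with $\lambda\ge1$. Setting $\mu=\lambda\nu$ gives
$$\mathcal Th(x,s)=\frac\lambda{2\pi}\iint a\,e^{\mathrm i\lambda\nu\phi(x,s,y)}\,\hat h(y,\lambda\nu)\,dy\,d\nu.\tag{6}$$
The mixed Hessian of $\nu\phi$ between $(x,s)$ and $(y,\nu)$ has determinant $\nu(\phi_{xy}\phi_s-\phi_x\phi_{sy})$.

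At $\delta=0$ we have $\phi=sm$ with $m(x,y)=G_x(x,t(x,y))$. Since $t_x=-G_x/G_t$,
$$\partial_x\log m=G_{xx}/G_x-G_{xt}/G_t=-\xi_x/\xi .$$
Using also $t_y=1/G_t$, the determinant at $\delta=0$ equals
$$\nu s\,m^2\,\partial_x\partial_y\log m=-\nu s\,G_x^4\,K[G]/G_t^3 .$$
At $(x^0,y^0)$ its modulus is at least a constant times $\rho$. On a neighborhood whose size is a fixed power of $\rho$, the derivatives of $\phi$, including those in $\delta$, are bounded by powers of $1/\rho$ that do not depend on $C_0$. For large $C_0$ the determinant is therefore $\gtrsim1$ in modulus on the support of $a$, for every $\delta\le\rho^{C_0}$.

Hörmander's argument [11] now bounds the $L^2$ norm of the integral operator in (6) by $\lesssim\lambda^{-1}$. To see the dependence on $\rho$, localize both pairs of variables smoothly to squares whose side is a large fixed power of $\rho$. The phases at two points $p,\tilde p$ of the $(x,s)$ plane then differ by a function of $(y,\nu)$ with gradient $\gtrsim|p-\tilde p|$ and derivatives $\lesssim|p-\tilde p|$. Three integrations by parts bound the kernel of the operator times its adjoint by $\lesssim(1+\lambda|p-\tilde p|)^{-3}$. Schur's test gives the assertion.

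By Plancherel's theorem, $\|\mathcal Th\|_2\lesssim\lambda^{-1/2}\|h\|_2$. For frequencies $|\mu|\le1$, Cauchy–Schwarz gives $\|\mathcal Th\|_2\lesssim\|h\|_2$.

The function $H_\delta$ is obtained from a function of norm at most $2\delta^{-1/2}\tilde N(A\delta)$ by averaging its translates $r\mapsto r+\sigma\tilde z/\delta$ against $\psi(\tilde z)$. Since $\int\psi=0$, the corresponding Fourier multiplier is at most $2\min(1,\sigma|\mu|/\delta)$ in modulus. Summing over dyadic $\lambda$ gives
$$\|\mathcal TH_\delta\|_2\lesssim(\sigma/\delta)^{1/2}\delta^{-1/2}\tilde N(A\delta).$$
The other factor in (5) has norm at most $\delta^{-1/2}N(2\delta)$. This proves (4).

*Step 2: counting active pairs.* Fix an integer $n>1/\varepsilon$ and put $\delta_j=\sigma^{j/n}$ for $0\le j\le n$. At level $j$, divide $\mathbb R$ into intervals of length $\delta_j$. Let $\alpha_j(u,x)$ be the integral of $|f_u|$ over the level-$j$ interval containing $x$.

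Set $f_u(x)$ to zero wherever some $\alpha_j(u,x)<\sigma^3$. The total mass removed is $O(nM\sigma^{-1}\sigma^3)=O(\sigma)$. Do the same for $\tilde f_w$. The left side of (3) changes by $O(\sigma)$, which is acceptable.

Classify the remaining pairs $(u,x)$ by the dyadic sizes of the $n+1$ numbers $\alpha_j(u,x)$, and likewise the pairs $(w,y)$. There are $O(\ell^{2n+2})$ pairs of classes. By the triangle inequality we may restrict to one of them, say with $\alpha_j\le\alpha_j(u,x)<2\alpha_j$ and with corresponding numbers $\beta_j$ for $\tilde f_w$.

On a level-$j$ interval, each restricted $f_u$ has mass at most $2\alpha_j$, and at most $\delta_j/\alpha_j$ of them are nonzero. Since $|F|\le1$, the first fact gives
$$N(A\delta_j)^2=O(\alpha_j),\qquad\text{and likewise}\qquad\tilde N(A\delta_j)^2=O(\beta_j).$$

Let $P$ be the largest number, over $t\in T$, of pairs with $\Gamma_{uw}(t)\ne0$. The interval $I$ meets $O(1/\delta_j)$ level-$j$ intervals. For fixed $t$, the points $G(x,t)+\sigma z$ coming from any one of them lie in $O(1)$ such intervals. Hence $P=O(\delta_j/(\alpha_j\beta_j))$. Also $P\le M$, so
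$$P=O\big((M\delta_j/(\alpha_j\beta_j))^{1/2}\big)\qquad\text{for every }j.$$
Apply Cauchy–Schwarz and group the terms of (4) by $\delta_{j+1}\le\delta\le\delta_j$:
$$\Big(\sum_{u,w}\int_T|\Gamma_{uw}|\Big)^2\le P\sum_{u,w}\int_T\Gamma_{uw}^2\lesssim\sum_{j<n}P\Big(\frac{\sigma\alpha_j\beta_j}{\delta_{j+1}}\Big)^{1/2}\lesssim\sigma^{-1/(2n)}(M\sigma)^{1/2}.$$
Taking square roots and summing over the classes proves (3). $\Box$

***Proof of Theorem 2:***

*Step 1: reduction to an $L^1$ estimate.* For a group with cells $A_u\subset\mathbb R^L$, put
$$\Delta(\theta,v;Q)=E|v^\top\hat S|=\sum_u\Big|\iint(v^\top Sq)(x,z)\,1_{A_u}\big(g(x,\theta)+\sigma z\big)\,dz\,dx\Big| .$$
For bounded $v$, Hölder's inequality and (C2) give $\sigma^2v^\top\mathcal I(\theta;Q)v=O(\Delta^{2/3})$.

Suppose we find a smooth map $t\mapsto(\theta(t),v(t))$ on a compact cube $T$, with $v(t)\ne0$, such that
$$\sup_{M(Q)\le\sigma^{-r'}}\int_T\Delta(\theta(t),v(t);Q)\,dt\to0\qquad\text{for every }0<r'<1.\tag{7}$$
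Average the ratio defining the efficiency over $t$ and use Lemma 1(iii). Uniformly over designs,
$$\inf_\theta\operatorname{eff}(\theta;D)\le o(1)+\sum_{j:\,M(Q^{(j)})>\sigma^{-r'}}\omega_j.\tag{8}$$
This gives the zero limit in (2). Under the average constraint, the sum in (8) is at most $r/r'$, and we let $r'\uparrow1$. For the lower bounds, use the group of Theorem 1(c), with $\sum_ir_i$ close to one, on as large a fraction of the samples as the budget permits. Use the silent group on the rest. Thus (7) implies (2).

The cells are disjoint. Changing the kernel $v^\top Sq$ by $\varepsilon$ in $L^1(dt\,dx\,dz)$ therefore changes the integral in (7) by at most $\varepsilon$, for every $Q$ and $\sigma$. By Lemma 1(ii) and dominated convergence, we may use the limiting kernel
$$\eta=-\partial_vg\cdot\nabla_zq_\theta ,$$
and we may approximate it further in $L^1$.

*Step 2: the curved case.* Suppose that along a regular analytic path $\theta(t)$ only one component $g_i$, $i\ge2$, changes, and that $G(x,t)=g_i(x,\theta(t))$ has $K[G]\not\equiv0$. Take $v=\theta'(t)$. Then $\eta=-G_t\,\partial_{z_i}q_\theta$ has zero integral in $z_i$ almost everywhere. By analyticity, the zeros of $G_tK[G]$ form a closed null set.

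It follows that $\eta$ is an $L^1$ limit of linear combinations of kernels
$$1_{T_0}(t)\,1_I(x)\prod_{l\ge2}\psi_l(z_l),\qquad\psi_l\in C_c^\infty,\quad\|\psi_l\|_1\le1,\quad\int\psi_i=0,$$
where Lemma 2 applies to $I\times T_0$. Indeed, such products without the mean-zero condition span a dense subspace of $L^1$. That condition is then imposed by the bounded projection $\eta\mapsto\eta-\psi_0(z_i)\int\eta\,dz_i$, where $\psi_0\in C_c^\infty$ has integral one.

For such a kernel, the integral in (7) is the left side of (3). The $\tilde f_w$ are the indicators of the cells of sensor $i$, and
$$f_u(x)=1\{Q_1(x)=u_1\}\prod_{l\ne1,i}\int1\{Q_l(g_l(x)+\sigma z_l)=u_l\}\,\psi_l(z_l)\,dz_l.\tag{9}$$
Lemma 2 with $\varepsilon<(1-r')/4$ proves (7).

We now look for such a path. Consider a parameter block that affects only $g_i$. In Class I this is all of $\theta$. In Class II it is any block $\theta_i$, after interchanging the first two sensors if necessary. The condition $K\equiv0$ is invariant under a change of the variable $x$, so in Class II it can be tested on $h_i$. If the block is scalar and $K\not\equiv0$, a coordinate line is a suitable path.

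If the block has dimension at least two, take independent directions $v^{(1)},v^{(2)}$ in it and an interior point $\theta^0$. Put $\xi_j=\partial_{v^{(j)}}g_i/\partial_xg_i$ at $\theta^0$. For the two paths
$$\theta^0+tv^{(1)}\qquad\text{and}\qquad\theta^0+tv^{(1)}+\tfrac12t^2v^{(2)},$$
the values of $K[G](x,0)$ differ by the Wronskian $\xi_1\partial_x\xi_2-\xi_2\partial_x\xi_1$. By (C1), $\xi_1$ and $\xi_2$ are linearly independent analytic functions, so this Wronskian is not identically zero. One of the two paths is therefore suitable.

*Step 3: the additive case.* A Class I model with $k=1$ belongs to Class II, with $h_1(s)=s$ and $k_1=0$. It remains to treat Class II when every nonempty block is scalar and has $K[h_i]\equiv0$.

Near a point where $\xi=\partial_{\theta_i}h_i/\partial_sh_i$ is nonzero, the equation $\partial_s\partial_{\theta_i}\log|\xi|=0$ gives
$$\xi(s,\theta_i)\,\xi(s^0,\theta_i^0)=\xi(s,\theta_i^0)\,\xi(s^0,\theta_i).$$
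By analyticity this holds everywhere. Hence $\xi=\kappa_i(s)b_i'(\theta_i)$ with analytic factors. By (C1), $\kappa_i\not\equiv0$ and $b_i'$ has no zero. Where $\kappa_i\ne0$, let $a_i'=1/\kappa_i$. The gradients of $h_i$ and $a_i+b_i$ are parallel, so locally
$$c_i(h_i(s,\theta_i))=a_i(s)+b_i(\theta_i)\tag{10}$$
for an analytic $c_i$ with $c_i'\ne0$.

Suppose some sensor $l$ has $k_l=0$. Then $c_i(g_i)-a_i(h_l^{-1}(g_l))=b_i(\theta_i)$. Choosing $i$ with $v_i\ne0$ gives (1), so the model is additive.

*Step 4: the remaining case.* Now all $k_i=1$ and (10) holds for every sensor. Put $\gamma=(a_1,\dots,a_L)$, and let $V\subset\mathbb R^L$ be the span of the vectors $\gamma'(s)=(1/\kappa_i(s))_i$. By analyticity, every subinterval gives the same span. With $d=\dim V$, the Wronskian criterion shows that $\gamma',\dots,\gamma^{(d)}$ form a basis of $V$ outside a discrete set of $s$.

Let $b=(b_i)_i$ and fix an interior point $\theta^0$. Take $\theta(t)=b^{-1}(b(\theta^0)+t)$ for $t$ in a small cube $T\subset V$. Let $v(t)$ be its derivative along a fixed nonzero $\bar v\in V$. Differentiating (10) at fixed $x=h_1(s,\theta_1)$ gives
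$$\big(c_i'(g_i)\,\partial_vg_i\big)_i=\bar v-\frac{\bar v_1}{a_1'(s)}\gamma'(s)\in V_0:=\{\zeta\in V:\zeta_1=0\}.\tag{11}$$
By (C1), $V_0\ne\{0\}$, so $d\ge2$.

Up to a small $L^1$ error, split $\eta$ into finitely many pieces with small support in $(t,s)$, on each of which (10) and the basis property hold. Substitute $x=h_1(s,\theta_1)$ and $c_i(g_i+\sigma z_i)=c_i(g_i)+\sigma\zeta_i$. The transformed observation is
$$(c_i(y_i))_i=b(\theta^0)+t+\gamma(s)+\sigma\zeta .$$
On bounded sets, the map $z\mapsto\zeta$ converges in $C^1$ to the linear map $\zeta_i=c_i'(g_i)z_i$. With an arbitrarily small $L^1$ error for small $\sigma$, we may thus replace the transformed kernel by the image of $\eta$ under this linear map. By (11), that image has zero integral over almost every coset of $V_0$. As in Step 2, it suffices to treat kernels $1_{T_0}(t)\chi(s)\psi(\zeta)$, where $\chi,\psi\in C_c^\infty$ and $\psi$ has zero integral over every coset of $V_0$.

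Fix a coset $\zeta^0+V_0$ and a point $s^0$ in the support of $\chi$. The transformed observation then stays in a bounded part of a fixed translate of $V$. The cells cut out disjoint sets there, which we translate to sets $E_u\subset V$. We must bound
$$\sum_u\int_T\Big|\int_{V_0}\psi(\zeta^0+\zeta)\,(\mathcal A1_{E_u})(t+\sigma\zeta)\,d\zeta\Big|\,dt,\tag{12}$$
where
$$\mathcal Af(t)=\int f\big(t+\gamma(s)-\gamma(s^0)\big)\chi(s)\,ds .$$

We use the following published theorem. *If the first $d$ derivatives of a smooth curve in $\mathbb R^d$, $d\ge2$, are linearly independent on the support of $\chi\in C_c^\infty$, then the averaging operator $\mathcal A$ maps $L^p$ boundedly into the Sobolev space $L^p_{1/p}$ for all sufficiently large finite $p$.* This is classical for $d=2$. It is proved in [18] for $d=3$, in [1] for $d=4$, and in [13] for higher $d$.

Since $\mathcal A$ is a convolution, duality shows that it also maps $L^{p'}$ into $L^{p'}_{1/p}$, where $1/p+1/p'=1$. Consequently
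$$\|\mathcal Af(\cdot+\sigma\zeta)-\mathcal Af\|_{p'}\le C|\sigma\zeta|^{1/p}\|f\|_{p'} .$$
Because $\psi$ has zero integral on the coset, (12) is at most
$$C\sigma^{1/p}\sum_u|E_u|^{1/p'}\le C(M(Q)\sigma)^{1/p}.$$
Integrating over the cosets proves (7).

Thus the stated criteria imply additivity, and in every other case (2) holds. By Theorem 1(b), (2) is incompatible with additivity, so the criteria are also necessary. $\Box$

For Gaussian noise and bounded input, the conclusion extends to fixed budgets. Consider the calibration model
$$Y_1=X,\qquad Y_i=g_i(X,\theta)+\sigma W_i,\quad i=2,\dots,L.\tag{13}$$
Here $X$ has a fixed, bounded, positive pdf $p_X$ on a bounded interval $\mathcal X$. The $W_i$ are standard normal, independent of each other and of $X$.

**Theorem 3.** *In model (13), assume (C1), with analyticity and $\partial_xg_i>0$ holding near $\overline{\mathcal X}\times\Theta$. Suppose that $L=2$ or that $g_2,\dots,g_L$ depend on separate parameter blocks, and that the model is not additive. Then for each $0<r<1$ there is $c>0$ such that $\mathcal E_\sigma(r\ell)\le\sigma^c$ for small $\sigma$. Moreover, as $\sigma\to0$,*
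$$\bar{\mathcal E}_\sigma(B)=(1+o(1))\,\frac{B}{\log_2(1/\sigma)}\qquad\text{uniformly for }0<B\le\log_2(1/\sigma).\tag{14}$$

***Proof:*** Let $\varphi$ be the standard normal pdf. Then $q=p_X(x)\prod_i\varphi(z_i)$ and $S=\sum_iz_i\nabla_\theta g_i$, so (C2) and (C3) hold. Sensor 1 has no parameter, so Step 2 of the preceding proof supplies a path with $K[G]\not\equiv0$. Along it, the kernel is exactly
$$-p_X(x)\,G_t(x,t)\,\varphi'(z_i)\prod_{l\ne1,i}\varphi(z_l).$$

Divide $\overline{\mathcal X}\times T$ into $O(\rho^{-2C_0})$ rectangles with sides at most $\rho^{C_0}$. Those to which Lemma 2 does not apply lie in $\{|G_t|<\rho\}\cup\{|K[G]|<\rho\}$. By the Łojasiewicz sublevel estimate for nonzero analytic functions on a compact set, this set has area $O(\rho^{c_1})$ for some $0<c_1\le1$.

On each remaining rectangle, replace $G_t$ by a constant. The total $L^1$ error is $O(\rho)$. Absorb $p_X/\|p_X\|_\infty$ in the functions (9), and apply Lemma 2 with $\varepsilon=(1-r)/8$. For $M(Q)\le\sigma^{-r}$ we obtain
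$$\int_T\Delta\,dt\le O(\rho^{c_1})+\rho^{-C}\sigma^{(1-r)/8}.$$
Choose $\rho$ to be a small power of $\sigma$. By Step 1 of the preceding proof, each such group has information ratio at most $\sigma^c$ on average along the path. This proves the first claim.

Under the average constraint, nonsilent groups have total weight at most $B$. Groups with word length above $r\ell$ have total weight at most $B/(r\ell)$. Hence
$$\bar{\mathcal E}_\sigma(B)\le B\sigma^c+B/(r\ell).$$
Conversely, for $r'>1$, use the group of Theorem 1(c) with $\sum_ir_i=r'$ on a fraction $B/(r'\ell)$ of the samples. Its efficiency is $(1-o(1))B/(r'\ell)$. Letting $r\uparrow1$ and $r'\downarrow1$ proves (14). $\Box$

**Remark 1.** Take $B=L$ in Theorem 3. Every design made of one-bit groups has worst-case efficiency at most $\sigma^c$. Fine quantization of a subset of the samples achieves $(1+o(1))L/\ell$ at the same cost, and no design does asymptotically better. In these models, strong dependence reverses the ranking observed in the simulations of [21].

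**Remark 2.** Efficiency is a local notion. Periodic quantizers may fail to distinguish distant parameters. To apply the MLE theorem of [21], one may add groups that identify $\theta$ and give them a small weight. The upper bounds above need no identifiability assumption.

## 4 Examples

**Gamma marginals with a Clayton copula.** This is the model used in [21] for constant false alarm rate detection, extended here to $L$ sensors. Sensor $i$ has a Gamma pdf $p_i$ with known scale, unknown shape $\theta_i>0$ and distribution function $F_i$. The Clayton parameter is $1/\sigma$. With $t_i=F_i(y_i|\theta_i)$ and $\Sigma=\sum_it_i^{-1/\sigma}-L+1$,
$$p_\sigma(y|\theta)=\Sigma^{-L-\sigma}\prod_{j=1}^{L-1}\Big(1+\frac j\sigma\Big)\prod_{i=1}^Lt_i^{-1-1/\sigma}p_i(y_i|\theta_i).$$
Let $\Theta$ be a box containing no point at which all shapes are equal. For example, it may be a small box around the value $(4,5)$ used in [21]. We verify the assumptions with $h_i=F_i^{-1}$.

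The normalized score is
$$S_i=\sigma\,\partial_{\theta_i}\log p_i+\frac{\partial_{\theta_i}F_i}{F_i}\Big[(L+\sigma)\frac{t_i^{-1/\sigma}}{\Sigma}-1-\sigma\Big].$$
The bracket is bounded. The factor $\partial_{\theta_i}F_i/F_i$ is the mean of the marginal score below $y_i$. By Hardy's inequality, its $L^4$ norm is at most $4/3$ times that of the marginal score, which is a centered logarithm of a Gamma variable. This gives (C2).

Put $s=F_1(x|\theta_1)$, $\beta_i=p_i(g_i|\theta_i)/s$ and $w_i=e^{-\beta_iz_i}/\sum_le^{-\beta_lz_l}$, where $z_1=0$. Since $(t_i/s)^{-1/\sigma}\to e^{-\beta_iz_i}$, the limiting pdf is multivariate logistic:
$$q_\theta(x,z)=(L-1)!\;p_1(x|\theta_1)\prod_{i\ge2}\beta_i\prod_{i\ge1}w_i .$$
The score converges to $s^{-1}\sum_i(Lw_i-1)\nabla_\theta F_i$. This equals $S_\theta$, because
$$\partial_{z_i}\log q_\theta=\beta_i(Lw_i-1),\qquad p_i\nabla_\theta g_i=\nabla_\theta F_1-\nabla_\theta F_i,\qquad\sum_i(Lw_i-1)=0 .$$
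Thus (C3) holds, for any ordering of the sensors.

For (C1), let $m_i(s)$ be $\partial_{\theta_i}F_i$ evaluated at $h_i(s,\theta_i)$. The Gamma tails give
$$m_i(s)\sim\frac{s\log s}{\theta_i}\quad(s\to0),\qquad m_i(s)\sim-(1-s)\log\log\frac1{1-s}\quad(s\to1).$$
If $\partial_vg\equiv0$, then $v_im_i$ is the same function for every $i$. The second relation makes all $v_i$ equal, and the first makes all $v_i/\theta_i$ equal. Hence $v=0$.

Every sensor has an unknown parameter, so the model is not additive and (2) holds. As the dependence grows, the worst-case efficiency of the robust one-bit scheme tends to zero, whatever groups are chosen. Tuned one-bit quantizers keep a constant efficiency.

**Gain and offset.** Let $Y_2=\theta_1X+\theta_2+\sigma W$, with $X$ uniform on $(1,2)$ and $\theta_1>0$. If only the offset is unknown, then $g_2-\theta_1g_1=\theta_2$. If only the gain is unknown, then $\log(g_2-\theta_2)-\log g_1=\log\theta_1$. In either case one bit per sensor gives constant robust efficiency. If both are unknown, Theorem 3 applies, and the best efficiency at an average of two bits per joint sample is $(2+o(1))/\log_2(1/\sigma)$.

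One parameter can already cause this loss. For $g_2=x+\theta x^2$ with $\theta\in[0,1]$, we have $\partial_x\partial_\theta\log\xi=-2/(1+2\theta x)^2\ne0$, so Theorem 3 applies again.

## 5 Conclusion

We have determined when fixed groups of memoryless quantizers can replace knowledge of the parameter, for strongly dependent scalar sensors satisfying (C1)–(C3) in Classes I and II. Additive models need one bit per sensor for constant efficiency. In all other models of these classes, the optimal robust efficiency passes from zero to one at word length $(1+o(1))\log_2(1/\sigma)$, and adding groups does not move this threshold. The results do not describe the transition window. The converse also does not cover vector observations, encoders with memory, or three or more sensors with shared parameters.

## References

[1] D. Beltran, S. Guo, J. Hickman and A. Seeger. Sobolev improving for averages over curves in $\mathbb R^4$. *Advances in Mathematics*, 393, 2021.

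[2] P. T. Boufounos. Universal rate-efficient scalar quantization. *IEEE Transactions on Information Theory*, 58(3), 2012.

[3] H. Chen and P. K. Varshney. Performance limit for distributed estimation systems with identical one-bit quantizers. *IEEE Transactions on Signal Processing*, 58(1), 2010.

[4] M. Christ. On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753.

[5] G. Elekes and L. Rónyai. A combinatorial problem on polynomials and rational functions. *Journal of Combinatorial Theory, Series A*, 89, 2000.

[6] J. Fang and H. Li. Distributed adaptive quantization for wireless sensor networks: From delta modulation to maximum likelihood. *IEEE Transactions on Signal Processing*, 56(10), 2008.

[7] P. T. Gressman and L. Xiao. Maximal decay inequalities for trilinear oscillatory integrals of convolution type. *Journal of Functional Analysis*, 271, 2016.

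[8] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. In *ACM Symposium on Theory of Computing*, 2019.

[9] T. S. Han and S. Amari. Statistical inference under multiterminal data compression. *IEEE Transactions on Information Theory*, 44(6), 1998.

[10] T. S. Han and K. Kobayashi. A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region. *IEEE Transactions on Information Theory*, 33(1), 1987.

[11] L. Hörmander. Oscillatory integrals and multipliers on $FL^p$. *Arkiv för Matematik*, 11, 1973.

[12] A. Kipnis and J. C. Duchi. Mean estimation from one-bit measurements. arXiv:1901.03403.

[13] H. Ko, S. Lee and S. Oh. Sharp smoothing properties of averages over curves. *Forum of Mathematics, Pi*, 11, 2023.

[14] J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Transactions on Information Theory*, 25(2), 1979.

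[15] I. Lau and J. Scarlett. Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff. arXiv:2609.08564.

[16] Y. Miao. Universal refinement without interaction: Order-optimal 1-bit mean estimation. arXiv:2607.24358.

[17] M.-Q. Pham. On Falconer type functions and the distance set problem. Preprint, 2025.

[18] M. Pramanik and A. Seeger. $L^p$ regularity of averages over curves and bounds for associated maximal operators. *American Journal of Mathematics*, 129, 2007.

[19] M. R. Rahmani, M. H. Yassaee and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

[20] O. E. Raz and J. Zahl. On the dimension of exceptional parameters for nonlinear projections, and the discretized Elekes–Rónyai theorem. arXiv:2108.07311.

[21] X. Shen, P. K. Varshney and Y. Zhu. Robust distributed maximum likelihood estimation with dependent quantized data. *Automatica*, 50, 2014. arXiv:1208.4161.

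[22] Y. Shi, Y. Wang, K. H. Johansson and C. R. Rojas. Universal quantizer design for identification of systems with memory. arXiv:2611.20836.

[23] D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 19(4), 1973.

[24] A. Vempaty, H. He, B. Chen and P. K. Varshney. On quantizer design for distributed Bayesian estimation in sensor networks. arXiv:1407.7152.

[25] J. Zhang, R. S. Blum, L. M. Kaplan and X. Lu. A fundamental limitation on maximum parameter dimension for accurate estimation with quantized data. *IEEE Transactions on Information Theory*, 64(9), 2018.
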